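# Strong convergence of schemes with arbitrary prescribed real coefficients for minimization, variational inequality and quasi-nonexpansive fixed point problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all iterations $x_n=x_0-\sum_{k<n}h_{nk}(x_k-T_kx_k)$ with prescribed real coefficients, without restrictions on sign, size or memory. The problems are sequences of uniformly strongly quasi-nonexpansive mappings with a demiclosedness property. We prove that a scheme converges strongly on all these problems if and only if it converges weakly, with vanishing residuals, on all of them and its coefficients satisfy an explicit anchoring condition. If such a weakly convergent scheme is not anchored, strong convergence already fails for the proximal mappings of a smooth convex function on $\ell_2$. If it is anchored, its limit is uniformly approximated by projecting onto the solution set a point computed from finitely many steps. Every strongly convergent scheme loses the linear convergence of the proximal point algorithm on a problem on the real line. We apply the results to stationary inertial schemes and their viscosity versions for common solutions of minimization, variational inequality and fixed point problems.

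*Keywords:* Proximal point algorithm, Quasi-nonexpansive mappings, Inertial methods, Strong convergence, Variational inequality problem.

*2020 MSC:* 47J26, 47H09, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_K$ is the metric projection onto a nonempty closed convex set $K$. A mapping $S$ with $Fix(S)\ne\emptyset$ is *quasi-nonexpansive* if $\|Sx-p\|\le\|x-p\|$ for all $x$ and all $p\in Fix(S)$. We call $I-S$ *demiclosed at $0$* if $w_i\rightharpoonup w$ and $w_i-Sw_i\to0$ imply $Sw=w$. An operator $A:K\to H$ is *$\alpha$-inverse strongly monotone*, $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $K$. We write $V\!I(A,K)$ for the set of $u\in K$ such that $\langle Au,v-u\rangle\ge0$ for all $v\in K$. For a proper, convex and lower semicontinuous function $g$, put
$$J^g_\lambda x=\operatorname{argmin}_u\Big[g(u)+\frac1{2\lambda}\|u-x\|^2\Big].$$

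The proximal point algorithm (PPA) $x_{n+1}=J^g_{\lambda_n}x_n$ of Martinet [20] and Rockafellar [24] converges weakly to a minimizer, provided one exists and $\inf\lambda_n>0$. Two questions have guided its study.

**Q1:** Is the convergence always strong?

**Q2:** If not, how can the algorithm be modified to make it so?

Güler [13] answered Q1 in the negative. One family of answers to Q2 projects onto half-spaces built from the iterates [5, 25]. Another prescribes the coefficients in advance, following Halpern [14] and Moudafi [21]; see [16, 28] for resolvents and [2, 18] for quasi-nonexpansive mappings. Our starting point is the following result of the second kind.

**Theorem 1.1 (Sow [26]).** *Let $A:K\to H$ be inverse strongly monotone, let $f:K\to K$ be a contraction, and let $g$ be proper, convex and lower semicontinuous on $K$. Let $S_n:K\to K$ be quasi-nonexpansive, with $\sum_n\sup_B\|S_{n+1}x-S_nx\|<\infty$ for every bounded $B\subset K$. Assume that their limit $S$ satisfies $Fix(S)=\bigcap_nFix(S_n)$, that $I-S$ is demiclosed at $0$, and that*
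$$\Gamma=Fix(S)\cap V\!I(A,K)\cap\operatorname{argmin}_Kg\neq\emptyset.\tag{1.1}$$
*Then, under standard conditions on the parameters, the sequence defined by*
$$z_n=P_K(I-\theta_nA)J^g_{\lambda_n}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S_n\big(\beta_nz_n+(1-\beta_n)S_nz_n\big)$$
*converges strongly to a point of $\Gamma$.*

**Remark 1.2.** Such a theorem gives sufficient conditions for one formula. General mean value and inertial iterations [1, 3, 8, 9, 19] have weak convergence theories, and strong convergence is known to fail for a number of individual methods [6, 7, 11, 12, 13, 15]. These results leave the following form of Q2 unanswered.

**Q3:** Exactly which prescribed coefficients turn weak convergence into strong convergence, and which solution is then selected?

We consider all *schemes*
$$x_n=x_0-\sum_{k<n}h_{nk}r_k,\qquad r_k=x_k-T_kx_k,\tag{1.2}$$
where $(h_{nk})_{0\le k<n}$ is a real array independent of the problem. This notation is familiar from performance estimation [10]. By induction, every rule that forms $x_n$ as a prescribed affine combination of the earlier $x_k$ and $T_kx_k$ has the form (1.2). This includes relaxation, averaging, restarts and any number of inertial terms. Every point at which a mapping is evaluated counts as an iterate.

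Theorem 3.1 answers Q3 for the class of problems in Definition 2.1, which contains (1.1). To our knowledge, no necessary and sufficient condition of this kind was known for arrays of arbitrary sign. Negative weights rule out the usual arguments by convexity of the norm. We show instead that weak convergence itself forces a stability estimate in an explicit norm attached to the array.

Weak convergence is required on the whole class, which contains discontinuous mappings. The theorem therefore does not cover methods such as FISTA that converge only for smaller classes, or methods whose coefficients depend on the iterates.

## 2. Preliminaries

**Definition 2.1.** A *problem* with constant $\rho>0$ consists of a real Hilbert space $H$, a nonempty closed convex set $\Gamma\subset H$ and mappings $T_n:H\to H$ such that:

(P1) $\|T_nx-p\|^2\le\|x-p\|^2-\rho\|x-T_nx\|^2$ for all $n$, all $x\in H$ and all $p\in\Gamma$;

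(P2) if $n_i\to\infty$, $w_i\rightharpoonup w$ and $w_i-T_{n_i}w_i\to0$, then $w\in\Gamma$.

It follows that $\Gamma=\bigcap_nFix(T_n)$. Since (P1) persists when $\rho$ decreases, we always take $\rho\le1/2$. If $g$ has a minimizer and $\inf\lambda_n>0$, then $T_n=J^g_{\lambda_n}$ is a problem with $\rho=1/2$ and $\Gamma=\operatorname{argmin}g$. This follows from firm nonexpansiveness and the weak-strong sequential closedness of the graph of $\partial g$.

**Definition 2.2.** A scheme is *weakly convergent* if, for every problem and every $x_0$, we have $r_n\to0$ and $x_n\rightharpoonup x^*$ for some $x^*\in\Gamma$. It is *strongly convergent* if, for every problem and every $x_0$, the iterates converge in norm to some $x^*\in\Gamma$.

By (P1), $\|r_n\|\le2\|x_n-x^*\|$. Hence strongly convergent schemes are weakly convergent.

For a real sequence $c$, let $c^{\ge m}$ be $c$ with the entries of index less than $m$ set to zero. Put
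$$(hc)_n=\sum_{k<n}h_{nk}c_k,\qquad [c]_n=|c_n|+\sum_{k<n}|h_{nk}c_k|,\qquad\|c\|_h=\sup_n\,[c]_n .$$
We call $c$ *negligible* if $\|c^{\ge m}\|_h\to0$.

**Definition 2.3.** A scheme is *anchored* if all the limits $h_k=\lim_nh_{nk}$ exist and
$$\eta_m:=\sup\Big\{\sum_{k\ge m}|h_kc_k|:\ \|c\|_h\le1\Big\}\longrightarrow0 .$$

By Fatou's lemma, $\eta_m\le1$. The PPA has $h_{nk}=1$ and $\eta_m=1$. Halpern's scheme with anchor $x_0$ and $\sum\alpha_n=\infty$ has $h_k=0$ and $\eta_m=0$.

Suppose that the $h_k$ exist, that $\|c\|_h<\infty$ and that $(hc)_n$ converges. We then put
$$\chi(c)=\lim_n(hc)_n-\sum_kh_kc_k,\qquad\text{so that}\qquad\lim_n(hc^{\ge m})_n=\chi(c)+\sum_{k\ge m}h_kc_k.\tag{2.1}$$
This is an analogue of the characteristic of a summability matrix [27]. For negligible $c$, splitting off a tail shows that $\chi(c)=0$ and $[c]_n\to\sum_k|h_kc_k|$.

An *orbit* is a pair $(x,r)$ of sequences in a Hilbert space with $x_n=x_0-\sum_{k<n}h_{nk}r_k$. The *residuals* $r_n$ may be chosen freely, one after another. For fixed $\rho$, the *slack* at $p$ is
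$$s_n(p)=2\langle r_n,x_n-p\rangle-(1+\rho)\|r_n\|^2,\qquad s_n=s_n(0).$$
The inequality in (P1) at $x=x_n$ says that $s_n(p)\ge0$. We use the following facts freely.

- Slacks add under orthogonal direct sums of orbits.
- Always $s_n\le\|x_n\|^2$, and $s_n\ge0$ implies $\|r_n\|\le2\|x_n\|$.
- A scalar orbit $(\xi,c)$ has slack at least $2c_n(\xi_n-c_n)$.
- Choosing $r_n=x_n$, which we call *killing* at time $n$, gives $s_n=(1-\rho)\|x_n\|^2$.

An orbit is *$\Gamma$-admissible* if $s_n(p)\ge0$ for all $n$ and all $p\in\Gamma$, and if $w\in\Gamma$ whenever $x_{n_i}\rightharpoonup w$ and $r_{n_i}\to0$ along a subsequence.

**Lemma 2.4.** *Every $\Gamma$-admissible orbit is generated by a problem with solution set $\Gamma$. Moreover, suppose that the rows $(h_{n0},\dots,h_{n,n-1},0,\dots)$, $n\ge0$, are pairwise distinct. Then in Definition 2.2 it suffices to consider problems with a single mapping $T_n=T$.*

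**Proof.** For the first claim, put $T_nx_n=x_n-r_n$, and $T_n=P_\Gamma$ at all other points.

For the second, let $(e_n)_{n\ge0}$ be orthonormal, and define an orbit by $y_0=e_0$ and $b_n=y_n-\frac12\|y_n\|e_{n+1}$. By induction, $y_0,b_0,b_1,\dots$ are linearly independent, so the $y_n$ are nonzero and distinct. This orbit has nonnegative slack, and $\|b_n\|\ge\|y_n\|$. Given a $\Gamma$-admissible orbit $(x,r)$, put $T(x_n,y_n)=(x_n-r_n,y_n-b_n)$, and $T=P_{\Gamma\times\{0\}}$ elsewhere. Then $T$ satisfies (P1) and (P2) with solution set $\Gamma\times\{0\}$, and it generates $(x_n,y_n)$. $\square$

**For the rest of this section the scheme is weakly convergent.** Thus every $\Gamma$-admissible orbit has $r_n\to0$ and converges weakly to a point of $\Gamma$.

**Lemma 2.5 (Stability).** *For each $\rho$ there is $L\ge1$ with the following property. If an orbit and a sequence $d\ge0$ satisfy $s+d\ge0$, then*
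$$\max\Big\{\sup_n\|x_n\|^2,\ \|s+d\|_h\Big\}\le L\big(\|x_0\|^2+\|d\|_h\big).$$

**Proof.** We first show that $\sup_n\|x_n\|\le L_0\|x_0\|$ for all orbits with $s\ge0$, where $L_0\ge1$ depends only on $\rho$ and the scheme. By induction, such orbits satisfy $\|x_n\|\le C_n\|x_0\|$ with constants $C_n$. If no $L_0$ exists, there are such orbits $x^j$ with $\|x^j_0\|\le2^{-j}$ and $\|x^j_{n_j}\|=1$. Necessarily $n_j\to\infty$. Modify $x^j$ by killing at all times $n\ge n_j$. The direct sum of these orbits is well defined. It is $\{0\}$-admissible, because each component eventually equals its residual. Its residual at time $n_j$ has norm at least $1$, a contradiction.

Next let $s\ge0$ and $a=L_0\|x_0\|$. Fix $N$, and suppose that $M=\max_{n\le N}[s]_n=[s]_j$ is positive. Consider the scalar orbit with $\xi_0=0$ and residuals
$$c_k=\operatorname{sgn}(h_{jk})\,s_k/\sqrt{2M}\quad(k<j),\qquad c_k=0\quad(k\ge j).$$
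For $k<j$ we have $|\xi_k|+|c_k|\le\sqrt{M/2}$, so its slack is at least $-s_k$. Its direct sum with $x$ therefore has nonnegative slack, and $(M-s_j)/\sqrt{2M}=|\xi_j|\le a$. Since $s_j\le a^2$, we get $M\le4a^2$. Hence $\|s\|_h\le4L_0^2\|x_0\|^2$.

Finally, let $R^2=\|d\|_h\in(0,\infty)$. The scalar orbit with $\zeta_0=2R$ and residuals $d_n/R$ satisfies $\zeta_n-d_n/R\ge R$, so its slack is at least $2d_n$. Apply the two bounds above to its direct sum with $x$, and take $L=16L_0^2$. $\square$

**Lemma 2.6.** *The slack $s$ of a $\{0\}$-admissible orbit is negligible.*

**Proof.** We have $s_n\to0$ and $M=\|s\|_h<\infty$. If $s$ is not negligible, there are $\gamma>0$ and $m_1<n_1<m_2<n_2<\cdots$ with
$$\sum_{m_j\le k<n_j}|h_{n_jk}|s_k\ge\gamma.$$
Let $\xi^j$ be the scalar orbit starting at $0$ whose residuals vanish before $m_j$ and equal $\operatorname{sgn}(h_{n_jk})s_k/\sqrt{2M}$ for $m_j\le k<n_j$, with killing at all times from $n_j$ on. As in the previous proof, its slack is at least $-s_k$ on $[m_j,n_j)$, and it is nonnegative elsewhere. The direct sum of $x$ and all the $\xi^j$ is therefore $\{0\}$-admissible. Its residual at time $n_j$ has norm at least $\gamma/\sqrt{2M}$, a contradiction. $\square$

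**Lemma 2.7.** *The array is bounded and the limits $h_k$ exist. Moreover, let $c\ne0$ be finitely supported, with $\|c\|_h\le1$. Then there is a problem in $\mathbb R^2$ with $\Gamma=[-1,1]\times\{0\}$ such that, starting from $(0,3)$, the iterates tend to $(-\sum_kh_kc_k,0)$ and the residuals vanish before the support of $c$ begins.*

**Proof.** The scalar orbit starting at $1$ whose only nonzero residual is $r_k=1$ has $s\ge0$. Hence $|1-h_{nk}|\le\sqrt L$.

Given $c$, let $\xi$ start at $0$ and have residuals $c_n$. Its slack at any $p\in[-1,1]$ is at least $-4|c_n|$. Let $\zeta$ start at $3$ and have residuals $|c_n|$ until the end of the support of $c$, with killing thereafter. Its slack is at least $4|c_n|$. Thus $(\xi,\zeta)$ is $\Gamma$-admissible, and $\xi_n=-(hc)_n$ converges. Taking $c$ with one nonzero entry shows that each $h_k$ exists. $\square$

**Lemma 2.8.** *Let $\sigma\ge0$ with $\sigma_n\to0$. If $\chi(\sigma)$ is defined and $\chi(\sigma)\le0$, then $\sigma$ is negligible. In particular, $\chi(\sigma)=0$.*

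**Proof.** Scale $\sigma$ so that $\|\sigma\|_h\le1/8$. By (2.1), we can choose $m_1<m_2<\cdots$ such that
$$\sigma_n\le2^{-j-2}\quad(n\ge m_j),\qquad(h\sigma^{\ge m_j})_n\le2^{-j-3}\quad(n\ge m_{j+1}).$$
Put $c=\sum_{j\ge1}\sigma^{\ge m_j}$. Then $0\le c_n\le1/4$ and $(hc)_n\le1/8+1/8$. The scalar orbit starting at $1$ with residuals $c$ therefore has slack at least $c$. Lemma 2.5 gives $\|c\|_h\le L$. Since $c\ge j\sigma^{\ge m_j}$, we obtain $\|\sigma^{\ge m_j}\|_h\le L/j$. $\square$

**Lemma 2.9.** *If $\chi(\sigma)>0$ for some $\sigma\ge0$, then the scheme is anchored.*

**Proof.** Normalize $\chi(\sigma)=2$. Suppose that the nonincreasing sequence $\eta_m$ stays above $2\gamma$, where $\gamma>0$. By separating the signs of the $h_k$, we find finitely supported $c\ge0$, with support arbitrarily far out, such that $\|c\|_h\le1$ and $|\sum h_kc_k|\ge\gamma$.

Take any $m$ with $\sum_{k\ge m}|h_k|\sigma_k\le\gamma/2$. By (2.1), there is $m'>m$ with $(h\sigma^{\ge m})_n\ge1$ for $n\ge m'$. Choose $c$ as above, supported in some interval $[m',m'']$, and put $I=[m,m'']$. Let $\xi$ start at $0$ and have residuals $b=c-\sigma\mathbf 1_I$. Its slack is $b_nQ_n$, where
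$$Q_n=2\xi_n-(1+\rho)b_n,\qquad |Q_n|\le M:=2(1+\|\sigma\|_h).$$
When $c_n>0$ we have $Q_n\ge2(1-[c]_n)\ge0$. Hence the slack is at least $-M\sigma\mathbf 1_I$. Also $|\lim_n\xi_n|\ge\gamma/2$.

Take the direct sum of $J$ such orbits with disjoint intervals $I$. It starts at $0$, its slack is at least $-M\sigma$, and its limit has squared norm at least $J\gamma^2/4$. For large $J$ this contradicts Lemma 2.5. $\square$

## 3. Strong convergence theorems

For an orbit, define
$$u_m=x_0-\sum_{k<m}h_kr_k .$$
This point is computed from the first $m$ evaluations. We now state the main theorem.

**Theorem 3.1.** *Let (1.2) be a weakly convergent scheme, and fix $(\lambda_n)$ with $\inf\lambda_n>0$. The following are equivalent.*

(i) *The scheme is strongly convergent.*

(ii) *With $T_n=J^g_{\lambda_n}$, the iterates converge in norm for every starting point and every convex $g:\ell_2\to\mathbb R$ that has a Lipschitz gradient and a minimizer.*

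(iii) *The scheme is anchored.*

(iv) *For each $\rho$ there are numbers $\varepsilon_m\to0$ such that, for every problem with constant $\rho$ and every $x_0$, the weak limit $x^*$ satisfies*
$$\|x^*-P_\Gamma u_m\|\le\varepsilon_m\operatorname{dist}(x_0,\Gamma)\qquad\text{for all }m.$$

(v) *For some $t\in(0,1)$, the real sequence $\xi_n=1-t\sum_{k<n}h_{nk}\xi_k^+$, where $\xi^+=\max\{\xi,0\}$, satisfies*
$$\lim_n\sum_{k<n}h_{nk}\xi_k^+\neq\sum_kh_k\xi_k^+.$$

*In (iv) one can take $\varepsilon_m=2L\sqrt{\eta_m}$, and every valid choice satisfies $\varepsilon_m\ge\eta_m/3$.*

**Proof.** Clearly (i) implies (ii). We divide the rest into four steps.

**Step 1: (iii) ⇔ (iv).** Consider any problem, let $p\in\Gamma$, and put $c_k=\langle r_k,x^*-p\rangle$. Then
$$s(p)=s(x^*)+2c.$$
The orbit $(x-x^*,r)$ is $\{0\}$-admissible, so $s(x^*)$ is negligible by Lemma 2.6. Lemma 2.5 gives
$$\|c\|_h\le\tfrac L2\big(\|x_0-p\|^2+\|x_0-x^*\|^2\big).$$
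Moreover, $(hc)_n=\langle x_0-x_n,x^*-p\rangle$ converges. Thus $\chi(s(p))$ is defined, and for every $m$,
$$\tfrac12\chi(s(p))=\chi(c)=\langle u_m-x^*,x^*-p\rangle-\sum_{k\ge m}h_kc_k.\tag{3.1}$$
Since $s(p)\ge0$ and $s_n(p)\to0$, Lemma 2.8 shows that this number is nonnegative. Taking $p=P_\Gamma u_m$, we obtain
$$\|p-x^*\|^2\le\langle u_m-x^*,p-x^*\rangle\le\eta_m\|c\|_h.$$

Let $p_0=P_\Gamma x_0$ and $D=\|x_0-p_0\|$. The point $u_m$ is the limit of the orbit obtained by setting $r_k=0$ for $k\ge m$, and this orbit has nonnegative slack at $p_0$. By Lemma 2.5, both $x^*$ and $u_m$ lie within $\sqrt LD$ of $p_0$. Hence so does $p$. It follows that $\|c\|_h\le4L^2D^2$, and so
$$\|x^*-P_\Gamma u_m\|\le2L\sqrt{\eta_m}\,D.\tag{3.2}$$

Conversely, apply Lemma 2.7 to a sequence $c$ supported in $[m,\infty)$. Then $P_\Gamma u_m=0$, $D=3$ and $\|x^*\|=|\sum h_kc_k|$. Taking the supremum over $c$ gives $\varepsilon_m\ge\eta_m/3$.

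**Step 2: (iii) ⇒ (i).** Translate so that $x_n\rightharpoonup0\in\Gamma$. Suppose that $E=\{n:\|x_n\|\ge2\gamma\}$ is infinite for some $\gamma>0$. We construct orbits that start at $0$, begin to move as late as we wish, and are large at all late times in $E$.

When $x_n\ne0$, define linear operators by
$$Q_nw=\frac{\langle w,x_n\rangle}{\|x_n\|^2}\big(x_n-(1+\rho)r_n\big),\qquad R_n=\frac{I-Q_n}{1+\rho}.$$
For all vectors $w$ and $b$,
$$\|w\|^2-\|w-(1+\rho)b\|^2=(1+\rho)\big(2\langle b,w\rangle-(1+\rho)\|b\|^2\big).$$
Since $s_n\ge0$, this identity gives $\|Q_n\|\le1$. It then shows that the residual $R_nw$ at any point $w$ has nonnegative slack. Note that $R_nx_n=r_n$.

Fix $N$. Define an orbit $(v,b)$ by $v_0=x_0$, by $b_n=r_n$ for $n<N$, and for $n\ge N$ by
$$b_n=\begin{cases}v_n,&\text{if }\|v_n\|\ge\frac12\|x_n\|,\\ R_nv_n,&\text{otherwise.}\end{cases}$$
Its slack $s^v$ is nonnegative. In the second case,
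$$v_n=(1+\rho)b_n+\tau_n\big(x_n-(1+\rho)r_n\big),\qquad|\tau_n|\le\tfrac12.$$
As $x_n\rightharpoonup0$ and $r_n\to0$, the orbit $(v,b)$ is $\{0\}$-admissible. Therefore $b_n\to0$, the slack $s^v$ is negligible, and $\|s^v\|_h\le L\|x_0\|^2$.

For large $n\in E$ the first case cannot occur, since it would give $\|b_n\|\ge\gamma$. Thus the orbit $y=x-v$ satisfies
$$y_0=0,\qquad\|y_n\|\ge\gamma\quad\text{for all large }n\in E.\tag{3.3}$$

We next bound the slack of $y$. Its residual is zero before $N$. In the second case its residual is $R_ny_n$, so the slack is nonnegative. In the first case $\|y_n\|\le3\|v_n\|$ and $\|r_n-b_n\|\le5\|v_n\|$, so the slack is at least $-70\|v_n\|^2\ge-140s^v_n$. Hence the slack of $y$ is at least $-d$, where
$$d=140\,(s^v)^{\ge N}$$
is negligible and $\|d\|_h\le C:=140L\|x_0\|^2$. The constant $C$ does not depend on $N$, and
$$\lim_n[d]_n=\sum_{k\ge N}|h_k|d_k\le C\eta_N .$$

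By (iii), we can choose $N_1<N_2<\cdots$ so that the corresponding sequences $d^j$ satisfy $[d^j]_n\le2^{-j}$ for $n\ge N_{j+1}$. Also $[d^j]_n=0$ for $n<N_j$. Consequently
$$\|d^1+\dots+d^J\|_h\le C+1\qquad\text{for all }J.$$
Apply Lemma 2.5 to $y^1\oplus\dots\oplus y^J$ at a large time $n\in E$. By (3.3), $J\gamma^2\le L(C+1)$ for every $J$, which is impossible. Thus $x_n\to0$.

**Step 3: (ii) ⇒ (iii).** Assume that the scheme is not anchored, and take $\rho=1/2$. By Lemma 2.9, (3.1) and Lemma 2.8, the slack $s(p)$ is negligible for every problem and every $p\in\Gamma$. If $\Gamma$ contains the closed ball with centre $z$ and radius $\tau>0$, then $s_n(z)\ge2\tau\|r_n\|$. In that case
$$(\|r_n\|)_n\ \text{is negligible, and}\quad\big\|(\|r_n\|)_n\big\|_h\le L\|x_0-z\|^2/(2\tau).\tag{3.4}$$

We build a counterexample by slowly rotating constraints, an idea that goes back to [4, 12, 13, 15]. Let $(e_i)_{i\ge1}$ be the standard basis of $\ell_2$, write $x^{(i)}$ for coordinates, and take $x_0=e_1$. Put $\ell_0(x)=-x^{(1)}$. Let $\ell_1,\ell_2,\dots$ list the functionals
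$$x\mapsto\frac a{N_i}\,x^{(i)}-x^{(i+1)},\qquad i=1,2,\dots,\quad a=0,1,\dots,N_i,$$
in lexicographic order of $(i,a)$. Put $\delta_j=1/N_i$ when $\ell_j$ belongs to the index $i$. Choose the integers $N_i$ so large that $\sum_j\delta_j^2\le1/(4L)$. For numbers $0<\epsilon_j\le2^{-j}$ to be chosen, with $\epsilon_0=1$, let
$$g_j=\sum_{l\le j}\frac{\epsilon_l}2(\ell_l^+)^2,\qquad C_j=\operatorname{argmin}g_j=\{x:\ell_l(x)\le0\text{ for }l\le j\}.$$
Each cone $C_j$ has nonempty interior, as a point $(1,2,4,\dots,2^i,0,\dots)$ shows.

Let $x^j$ be the orbit for $T_n=J^{g_j}_{\lambda_n}$. It stays in the span of the finitely many coordinates on which $g_j$ depends. Hence it converges in norm to some $q_j\in C_j$, and $q_0=e_1$. We have
$$\operatorname{dist}(q_{j-1},C_j)\le\delta_j\|q_{j-1}\|.\tag{3.5}$$
Indeed, let $\ell_j$ correspond to $(i,a)$. If $a=0$, then $q_{j-1}^{(i+1)}=0$ and $q_{j-1}\in C_j$. If $a>0$, then $q_{j-1}^{(i)}\ge0$ and $q_{j-1}+\delta_jq_{j-1}^{(i)}e_{i+1}\in C_j$.

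For differentiable convex functions $g$ and $g'$, nonexpansiveness of $J^{g'}_\lambda$ gives
$$\|J_\lambda^{g'}y-J^g_\lambda y\|\le\lambda\|(\nabla g'-\nabla g)(J_\lambda^gy)\|.\tag{3.6}$$
So, for fixed $n$, we have $x^j_n\to x^{j-1}_n$ as $\epsilon_j\to0$, and the same holds for the residuals.

*Claim. If $q_{j-1}\neq0$, then $\|q_j\|\ge(1-2L\delta_j^2)\|q_{j-1}\|$ for all sufficiently small $\epsilon_j$.*

Write $x,r,q$ for stage $j-1$ and $x',r',s',q'$ for stage $j$. Let $p=P_{C_j}q$. By (3.4), $\|(\|r'_n\|)_n\|_h\le B$ with $B$ independent of $\epsilon_j$. For $n\ge N$ put
$$w_n=x_0-q-\sum_{k<N}h_{nk}r'_k=x_n-q+\sum_{N\le k<n}h_{nk}r_k+\sum_{k<N}h_{nk}(r_k-r_k').$$
We have $x_n\to q$, the sequence $(\|r_n\|)$ is negligible, and the array is bounded. Hence $\omega=\sup_{n\ge N}\|w_n\|$ is as small as we wish, once $N$ is large and then $\epsilon_j$ is small.

Consider the orbit starting at $q-p$ with residuals $0$ before $N$ and $r_n'$ from $N$ on. At time $n\ge N$ it equals $x'_n-p-w_n$, so its slack is $s'_n(p)-2\langle r'_n,w_n\rangle$. Apply Lemma 2.5 with $d_n=2\omega\|r_n'\|$ to get
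$$\|s'(p)^{\ge N}\|_h\le L\big(\|q-p\|^2+2B\omega\big).$$
Both $0$ and $2p$ lie in $C_j$, so $2|\langle r_n',p\rangle|\le s_n'(p)$. Now pair the identity
$$x_n'-q-w_n=-\sum_{N\le k<n}h_{nk}r_k'$$
with $p$, and let $n\to\infty$. Since $C_j$ is a cone, $\|p\|\le\|q\|$ and $\langle q,p\rangle=\|q\|^2-\|q-p\|^2$. We obtain
$$\|q'\|\,\|q\|\ge\langle q',p\rangle\ge\|q\|^2-\big(1+\tfrac L2\big)\|q-p\|^2-(\|q\|+LB)\,\omega .$$
As $1+L/2<2L$, the claim follows from (3.5).

Choose the $\epsilon_j$ inductively so that the claim applies. Then $\|q_j\|\ge1/2$ for all $j$. After fixing $\epsilon_j$, pick $n_j>n_{j-1}$ with $\|x^j_{n_j}\|>1/3$. Take each later $\epsilon_l$ small enough to preserve the finitely many strict inequalities already obtained.

The function $g=\sum_l\frac{\epsilon_l}2(\ell_l^+)^2$ is convex and has a Lipschitz gradient. Its set of minimizers is
$$\{x\in\ell_2:0\le x^{(1)}\le x^{(2)}\le\cdots\}=\{0\}.$$
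By (3.6), its orbit is the termwise limit of the orbits $x^j$, so $\|x_{n_j}\|\ge1/3$ for all $j$. On the other hand, $x_n\rightharpoonup0$. Thus (ii) fails.

**Step 4: (iii) ⇔ (v).** The sequence $\xi$ is generated by the problem $T\xi=\xi-t\xi^+$, with $\rho=1/2$ and $\Gamma=(-\infty,0]$. So $\xi_n\to\xi^*\le0$ and $r_n=t\xi_n^+\to0$. Since $s(-1)\ge2r$, Lemma 2.5 gives $\|r\|_h\le2L$ and $r_n\le t\sqrt L$.

Statement (v) says that $\chi(r)\ne0$. In that case $\chi(r)>0$ by Lemma 2.8, and Lemma 2.9 gives (iii). Conversely, under (iii),
$$\chi(r)=1-\xi^*-\sum_kh_kr_k\ge1-t\sqrt L\sum_{k<m}|h_k|-2L\eta_m .$$
Fixing $m$ large shows that $\chi(r)>0$ for all sufficiently small $t$. $\square$

**Corollary 3.2.** *For an arbitrary real array, the following hold.*

(a) *The scheme is strongly convergent if and only if it is weakly convergent and anchored. In that case $x^*=\lim_mP_\Gamma u_m$ for every problem.*

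(b) *A weakly convergent scheme always has the limit $P_\Gamma x_0$ if and only if $h_k=0$ for all $k$. It is then strongly convergent.*

**Proof.** Part (a) follows from Theorem 3.1, because strongly convergent schemes are weakly convergent. In (b), sufficiency follows from (3.2) with $m=0$, and necessity follows from Lemma 2.7. Such a scheme has $\eta_0=0$, so it is anchored. $\square$

The next result shows what any answer to Q2 of this kind must give up.

**Corollary 3.3.** *Let the scheme be strongly convergent. For all sufficiently small $t>0$, its iterates for $g(\xi)=\frac t{2(1-t)}(\xi^+)^2$ on $\mathbb R$, with $T_n=J_1^g$ and $\xi_0=1$, satisfy*
$$\sum_n\operatorname{dist}(\xi_n,\operatorname{argmin}g)=\infty .$$
*The PPA iterates for the same function are $(1-t)^n$.*

**Proof.** Here $J_1^g\xi=\xi-t\xi^+$, and Step 4 gives $\chi(r)>0$. The array is bounded, so a summable $r$ would be negligible and would have $\chi(r)=0$. $\square$

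## 4. Application

We now return to the common solution problem (1.1). Extend $g$ by $+\infty$ outside $K$.

**Proposition 4.1.** *Let $A$, $g$, $S_n$ and $\Gamma$ be as in Theorem 1.1, with $A$ being $\alpha$-inverse strongly monotone. Assume that $\inf\lambda_n>0$, and that $\theta_n$ and $\beta_n$ stay in compact subsets of $(0,2\alpha)$ and $(0,1)$, respectively. Then*
$$T_n=\big(\beta_nI+(1-\beta_n)S_n\big)P_K(I-\theta_nA)J^g_{\lambda_n}$$
*is a problem with solution set $\Gamma$.*

**Proof.** The set $\Gamma$ is closed and convex. Let $u=J^g_{\lambda_n}x$, $z=P_K(I-\theta_nA)u$ and $p\in\Gamma$. The standard estimates for the three factors add up to
$$\|T_nx-p\|^2\le\|x-p\|^2-\|x-u\|^2-\Big(1-\frac{\theta_n}{2\alpha}\Big)\|u-z\|^2-\beta_n(1-\beta_n)\|z-S_nz\|^2.$$
This gives (P1), since $\|x-T_nx\|\le\|x-u\|+\|u-z\|+\|z-S_nz\|$.

Along a sequence as in (P2), with weak limit $w$, the same estimate shows that these three differences tend to zero. We have
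$$\frac{x-u}{\lambda_n}\in\partial g(u),\qquad\frac{u-z}{\theta_n}+Az-Au\in(A+N_K)z,$$
where $N_K$ is the normal cone. Both operators are maximal monotone (see [23] for the second), so $w\in\operatorname{argmin}g\cap V\!I(A,K)$. Finally, $S_n\to S$ uniformly on bounded sets and $I-S$ is demiclosed at $0$. Hence $w\in Fix(S)$. $\square$

We have omitted the outer, unaveraged application of $S_n$ in Theorem 1.1, since (P1) may fail when it is included.

For stationary schemes, weak convergence can be decided explicitly. Let $(\kappa_j)_{j\ge0}$ be real numbers with $\kappa_0=1$ and $\sum_j|\kappa_j-\kappa|<\infty$ for some $\kappa>0$. Call this sequence *positive definite* if all the matrices $(\kappa_{|i-j|})_{i,j<n}$ are positive semidefinite. Given $\alpha_n\in[0,1)$, put $t_0=1$ and $t_n=t_{n-1}/(1-\alpha_n)$. For a contraction $f:H\to H$ with coefficient $b<1$, consider
$$t_nx_n=x_0+\sum_{j=1}^n\alpha_jt_jf(x_{j-1})-\sum_{k<n}\kappa_{n-k}t_kr_k.\tag{4.1}$$
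For $\alpha_n\equiv0$ this is the stationary scheme $h_{nk}=\kappa_{n-k}$. For $f\equiv x_0$ it is the scheme $h_{nk}=\kappa_{n-k}t_k/t_n$.

**Theorem 4.2.** (a) *The scheme $h_{nk}=\kappa_{n-k}$ is weakly convergent if and only if $(\kappa_j)$ is positive definite. In that case it fails to converge strongly for the proximal mappings of some convex function on $\ell_2$ with a Lipschitz gradient and a minimizer.*

(b) *If $(\kappa_j)$ is positive definite, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then for every problem the sequence (4.1) converges strongly to the unique fixed point of $P_\Gamma f$.*

**Proof.** Assume positive definiteness. The Herglotz measure of $(\kappa_j)$ has mass $\kappa$ at frequency $0$, so $(\kappa_j-\kappa)$ is also positive definite. Translate so that a chosen point of $\Gamma$ is the origin. Put
$$B_n=x_0+\sum_{j\le n}\alpha_jt_jf(x_{j-1}),\qquad Y_n=\sum_{k<n}t_kr_k,\qquad D_n=\sum_{k<n}t_k^2\|r_k\|^2,$$
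and define $w_n=(B_n-\kappa Y_n)/t_n$ and $z_n=x_n-w_n$. Summing the inequalities $t_k^2s_k\ge0$ and using positive definiteness gives
$$\kappa\|Y_n\|^2+\rho D_n\le2\sum_{k<n}\langle t_kr_k,B_k\rangle=2\langle Y_n,B_n\rangle-2\sum_{j=1}^n\langle Y_j,B_j-B_{j-1}\rangle.$$
Multiply by $\kappa$ and substitute $\kappa Y_j=B_j-t_jw_j$. Since $\|B_j\|^2-\|B_{j-1}\|^2\le2\langle B_j,B_j-B_{j-1}\rangle$, we get
$$t_n^2\|w_n\|^2+\kappa\rho D_n\le\|x_0\|^2+2\sum_{j=1}^n\alpha_jt_j^2\langle w_j,f(x_{j-1})\rangle.\tag{4.2}$$
Young's convolution inequality also gives
$$\sum_{j\le n}t_j^2\|z_j\|^2\le\Big(\sum_{j\ge1}|\kappa_j-\kappa|\Big)^2D_n.\tag{4.3}$$

(a) Let $\alpha_n\equiv0$. Then $(r_n)$ and $(z_n)$ are square summable. Since $w_{n+1}=w_n-\kappa r_n$ and $\langle r_n,x_n\rangle\ge0$,
$$\|w_{n+1}\|^2\le\|w_n\|^2+2\kappa\|r_n\|\|z_n\|+\kappa^2\|r_n\|^2.$$
Hence $\|x_n-p\|$ converges for every $p\in\Gamma$. Weak convergence follows from (P2) and Opial's lemma [22]. A sequence with a single nonzero entry shows that $\eta_m\ge\kappa/\sup_j|\kappa_j|$. So the scheme is not anchored, and Theorem 3.1 supplies the counterexample.

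For the converse we use the classical frequency argument behind the circle criterion (compare [17]). On $\mathbb C=\mathbb R^2$, the mapping $Tx=(1-a)x$ is a problem whenever $\operatorname{Re}(1/a)>1/2$. Take $x_0=1$ and put $G(\zeta)=\sum_{j\ge1}\kappa_j\zeta^j$. The iterates are bounded, and
$$\big(1+aG(\zeta)\big)\sum_nx_n\zeta^n=\frac1{1-\zeta}\qquad(|\zeta|<1).$$
Thus $G$ omits every such value $-1/a$, that is, $\operatorname{Re}(1+2G)\ge0$ on the unit disc. By the Carathéodory–Toeplitz theorem, $(\kappa_j)$ is positive definite.

(b) Take the fixed point of $P_\Gamma f$ as the origin, so that $\langle f(0),q\rangle\le0$ for all $q\in\Gamma$. Put
$$\delta_j=\|r_{j-1}\|^2+\|z_{j-1}\|^2,\qquad E_n=\|w_n\|^2+\frac{\kappa\rho D_n}{2t_n^2},\qquad\omega_{nj}=\frac{2\alpha_jt_j^2}{t_n^2}.$$
We have $t_n\to\infty$ and $2\alpha_jt_j^2=(t_j^2-t_{j-1}^2)/(1-\alpha_j/2)$. Hence $\omega_{nj}\to0$ for fixed $j$, and $\sum_{j\le n}\omega_{nj}\to1$. By (4.3), $\sum_{j\le n}t_j^2\delta_j\le CD_n$ for a constant $C$. Since $\alpha_j\to0$, (4.2) yields, for each fixed $M$,
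$$E_n\le\sum_{j=1}^n\omega_{nj}\big(\langle w_j,f(x_{j-1})\rangle-M\delta_j\big)+o(1).\tag{4.4}$$

Let $\mu_n=\max_{j\le n}\|w_j\|$. For a suitable $M$ and all $1\le j\le n$,
$$\langle w_j,f(x_{j-1})\rangle\le\mu_n\big(\|f(0)\|+b\mu_n+\sqrt{\delta_j}\big)\le\tfrac{1+b}2\mu_n^2+M(1+\delta_j).$$
Applying (4.4) at the indices where $\|w_n\|=\mu_n$ shows that $(w_n)$ is bounded. Then $(E_n)$ is bounded, and so is $(x_n)$ by (4.3).

Let $\mu=\limsup\|w_n\|$ and $\varepsilon>0$. We claim that, for some $M$ and all large $j$,
$$\langle w_j,f(x_{j-1})\rangle\le b\mu^2+\varepsilon+M\delta_j.$$
Otherwise there is a subsequence on which $\delta_j\to0$ and the left side exceeds $b\mu^2+\varepsilon$. Along it $r_{j-1}\to0$ and $w_j-x_{j-1}\to0$, because
$$w_j=(1-\alpha_j)(w_{j-1}-\kappa r_{j-1})+\alpha_jf(x_{j-1}).$$
By (P2), the weak cluster points of this subsequence of $(w_j)$ lie in $\Gamma$. The left side then has upper limit at most $b\mu^2$, a contradiction.

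Now (4.4) gives $\mu^2\le\limsup E_n\le b\mu^2+\varepsilon$. Since $\varepsilon$ is arbitrary, $\mu=0$ and $E_n\to0$. By (4.3), $x_n\to0$. $\square$

**Example 4.3.** Let $\beta>0$, $0\le\theta<1$ and $\kappa_j=\beta(1+\theta+\dots+\theta^j)$ for $j\ge1$. With $m_0=0$, (4.1) becomes
$$\begin{cases}m_n=(1-\alpha_n)\,\theta\,(m_{n-1}-\beta r_{n-1}),\\ x_n=\alpha_nf(x_{n-1})+(1-\alpha_n)(x_{n-1}-\beta r_{n-1})+m_n.\end{cases}$$
Here $\kappa=\beta/(1-\theta)$. The spectral density of $(\kappa_j-\kappa)$ is $1-\kappa-2\kappa\sum_{j\ge1}\theta^{j+1}\cos j\omega$, which is smallest at $\omega=0$. Hence positive definiteness means
$$\beta(1-\theta+2\theta^2)\le(1-\theta)^2 .$$
This is the threshold known from the weak convergence theory of relaxed inertial methods [1, 3]. Under this condition and with $T_n$ from Proposition 4.1, the recursion converges strongly to a solution of (1.1) whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The inertia $\theta$ is constant and need not be adjusted to the iterates.

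## 5. Conclusion

For the problems of Definition 2.1, we have determined exactly which weakly convergent schemes with prescribed real coefficients converge strongly. They are the anchored schemes, and one scalar recursion detects them. Their limits are uniformly approximated by nearest points to anchors computed in finitely many steps, and they cannot retain the linear convergence of the PPA. Every other weakly convergent scheme fails on a smooth convex minimization problem. We have characterized weak convergence itself only for the stationary arrays of Section 4.
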